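# ORB-Type GRAND in BICM: Exceeding the BICM Capacity with High-Order Gray QAM over AWGN, and a Converse for Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ordered reliability bits guessing random additive noise decoding (ORBGRAND) and its variants see only hard decisions and reliability ranks, and test a list of error patterns fixed in advance. In bit-interleaved coded modulation (BICM), the best rate known for such decoders is the BICM capacity. We show that this is not their limit in general. For a random scrambler and a random interleaver spanning one codeword, neither known to the decoder, we express their capacity through the entropy of the sorted error pattern. With exact log-likelihood ratios, it equals the BICM capacity for every constellation and labeling in Rayleigh fading with receiver channel state information, and for PSK in additive white Gaussian noise (AWGN). For Gray-labeled square QAM of order at least 16 over AWGN, it is strictly larger at every signal-to-noise ratio. For equal-amplitude superposition mapping over AWGN, it equals the coded modulation capacity, and the gain is unbounded.

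## I. Introduction

Guessing random additive noise decoding (GRAND) [1] removes candidate error patterns from the hard decisions until a codeword appears. ORBGRAND [2] sorts the bits by reliability and reads the candidates from a list prepared offline. Decoders of this form, with an arbitrary list, are called ORB-type GRAND [3].

Liu et al. [4] showed that ORBGRAND nearly achieves the capacity of the binary-input AWGN channel. Li and Zhang [5] obtained its generalized mutual information for general bit channels. They applied it to BICM through the model of independent parallel channels [6], and found numerically that it is close to the BICM capacity $C_{\rm BICM}$. They later achieved $C_{\rm BICM}$ exactly by companding the ranks [7]. Other work treats finite block lengths [8], optimal lists [3], and a channel whose soft output is a ranking [9], all for binary signaling.

The rate $C_{\rm BICM}$ is achievable with finite interleavers [10], [11], and is usually below the coded modulation capacity $C_{\rm CM}$. Receivers that exploit the dependence among the bits of a symbol, such as iterative demappers [12] and symbol-level GRAND [13], know which bits share a symbol. An ORB-type decoder knows neither this nor the values of the log-likelihood ratios (LLRs). One might therefore expect the rate in [7] to be optimal.

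In this paper, we show that the answer depends on the geometry of the demapper. Let $C_{\rm ORB}$ be the capacity when the decoder sees only hard decisions and ranks, behind a random scrambler and a random interleaver spanning one codeword. For exact LLRs we prove the following.

- For square QAM of order at least 16 over AWGN, with Gray or any other product labeling, $C_{\rm ORB}>C_{\rm BICM}$ at every signal-to-noise ratio (SNR).
- In Rayleigh fading known to the receiver, and for PSK over AWGN, $C_{\rm ORB}=C_{\rm BICM}$ for every one-to-one labeling. A strong converse holds for all codes and all such decoders.
- Over AWGN, $C_{\rm ORB}=C_{\rm CM}$ for naturally labeled QAM at low SNR when each bit level is sorted separately, and for equal-amplitude superposition mapping at every SNR.

The reason is that interleaving does not change a sorted sequence. If one reliability is a monotone function of another, then symbols that are neighbors in one part of the ranking are also neighbors in another part, and a fixed list can use this. To prove the gain we correlate block sums, a device used for alignment in trace reconstruction [14]. The converse adapts the entropy method for counting perfect matchings and designs [15], [16]. The capacity formula uses a blowing-up argument [17].

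Section II gives the model. Section III proves the general results, and Section IV applies them to AWGN and fading channels. Section V concludes.

## II. System Model and ORB-Type GRAND for BICM

### A. System Model

Each use of a memoryless channel carries $m\ge2$ bits $B=(B_1,\dots,B_m)\in\{\pm1\}^m$. The output $Y$ includes any channel state known to the receiver. Single-letter quantities refer to uniform $B$, and rates are in nats per channel use:
$$C_{\rm BICM}=\sum_{j=1}^m I(B_j;Y),\qquad C_{\rm CM}=I(B;Y).$$

The LLR of level $j$ is $T_j=\ln\frac{\Pr[B_j=+1|Y]}{\Pr[B_j=-1|Y]}$, assumed finite. The error indicator is $D_j=\mathbf 1(\operatorname{sgn}T_j\ne B_j)$, and $D=(D_1,\dots,D_m)$. Bits are sorted by *keys* $U_j$, which are real functions of $Y$ with continuous distributions. We call the following two choices *LLR keys*.

- *Joint ranking*, as in [7], uses $U_j=|T_j|$.
- *Level-wise ranking* uses $U_j=j+|T_j|/(1+|T_j|)$. This sorts each level separately, as in [5].

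Let $J$ be an independent uniform level, let $\Psi$ be the distribution function of $U_J$, and put $p(u)=\Pr[D_J=1|U_J=u]$. For LLR keys,
$$\Pr[D_j=1|Y]=\frac1{1+e^{|T_j|}}=p(U_j),\tag{1}$$
and hence
$$mH(D_J|U_J)=m\ln2-C_{\rm BICM}.\tag{2}$$

A codeword has $n=mN$ bits and occupies $N$ channel uses. Its bits are multiplied by independent uniform signs, as in [11], and permuted uniformly at random. The receiver front end computes hard decisions and ranks all $n$ keys, breaking ties by symbol index and then by level. It then undoes the permutation and the signs.

### B. ORB-Type GRAND and Its Capacity

The *sorted error pattern* $\underline E\in\{0,1\}^n$ has $E_r=1$ when the hard decision of rank $r$ is wrong. Write $H_N=H(\underline E)$. If $\underline x$ is sent, the decoder receives the ranks $\pi(1),\dots,\pi(n)$ and the hard decisions
$$\hat x_a=x_a(-1)^{E_{\pi(a)}},\qquad a=1,\dots,n.\tag{3}$$
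Because of the scrambler, the $N$ input-output pairs are i.i.d. and independent of the codeword and the interleaver. Thus $\pi$ is uniform, and $\pi$, $\underline E$ and $\underline x$ are independent.

A *rank decoder* is any function of $(\hat{\underline x},\pi)$. ORB-type GRAND is the special case that runs through a fixed list of values of $\underline E$ and stops when (3) yields a codeword. The list may depend on the channel law, but not on anything received.

We define $C_{\rm ORB}$ as the supremum of the rates $R$ for which there are codes with at least $e^{NR}$ codewords and rank decoders whose error probability tends to zero. This probability is averaged over messages, scrambler and interleaver.

## III. Capacity Analysis of ORB-Type GRAND

### A. A Capacity Formula

**Theorem 1.** *For any keys,*
$$C_{\rm ORB}=m\ln2-\limsup_{N\to\infty}\frac{H_N}N .$$
*Every lower rate is achieved by linear codes and the list that orders patterns by decreasing probability. At rates above $m\ln2-\liminf H_N/N$, the error probability tends to one for all codes and rank decoders.*

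*Proof.* We use the following lemma. All lemmas are proved in the Appendix.

**Lemma 1.** *Fix $\epsilon>0$. There are sets of at most $e^{H_N+\epsilon N}$ patterns that contain $\underline E$ with probability tending to one. Any sets of at most $e^{H_N-\epsilon N}$ patterns contain $\underline E$ with probability tending to zero.*

Choose a uniformly random parity-check matrix with $\lceil (H_N+2\epsilon N)/\ln2\rceil$ rows. With probability tending to one, $\underline E$ is among the first $e^{H_N+\epsilon N}$ patterns of the list. The probability that another of these patterns yields a codeword is at most $e^{-\epsilon N}$. This proves achievability.

For the converse, call a pattern heavy if its probability exceeds $e^{-H_N+\epsilon N}$. For each $\pi$, the decoding regions are disjoint subsets of $\{\pm1\}^n$. The probability of correct decoding is therefore at most
$$\Pr[\underline E\text{ is heavy}]+e^{-NR}\,2^n e^{-H_N+\epsilon N}.$$
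The first term vanishes by Lemma 1. The second vanishes along any subsequence on which $R\ge m\ln2-H_N/N+2\epsilon$. ∎

Given the channel outputs, $\underline E$ determines the channel inputs. Hence $H_N\ge NH(B|Y)$, and $C_{\rm ORB}\le C_{\rm CM}$.

For a bound in the other direction, cut the key axis into $k$ intervals. Let $\tilde p(u)$ be the probability that $D_J=1$, given that $U_J$ lies in the interval containing $u$. Let $\mathcal N$ be the vector that counts the keys in each interval; it determines the interval of every rank. Let $Q(\cdot|\mathcal N)$ be the law of independent bits with the corresponding probabilities $\tilde p$. With $h$ the binary entropy function,
$$H(\mathcal N)\le\ln\binom{n+k}{k},\qquad -\mathbb E\ln Q(\underline E|\mathcal N)=n\,\mathbb E\,h(\tilde p(U_J)).\tag{4}$$
The sum of these two quantities bounds $H_N$ from above.

If the largest $\Psi$-probability of an interval tends to zero, then $\mathbb E|\tilde p(U_J)-p(U_J)|\to0$. Taking about $\sqrt N$ equiprobable intervals gives
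$$H_N\le nH(D_J|U_J)+o(N).\tag{5}$$
For LLR keys, (2) and (5) recover the bound $C_{\rm ORB}\ge C_{\rm BICM}$ of [7].

### B. When the BICM Capacity Is the Limit

**Theorem 2.** *For LLR keys, suppose that $(U_j,U_l)$ has a joint density for all $j\ne l$. Then $C_{\rm ORB}=C_{\rm BICM}$. At any higher rate, the error probability tends to one for all codes and rank decoders.*

Only pairs need densities. This matters because the whole LLR vector is often singular: for 8PSK over AWGN, three LLRs are functions of two real numbers.

*Proof.* By Theorem 1, (2) and (5), it suffices to show that
$$H_N\ge nH(D_J|U_J)-o(N).\tag{6}$$
Both sides are defined for any law of $(U_j,D_j)_{j\le m}$. We prove (6) for every such law with pairwise key densities, using two lemmas.

**Lemma 2.** *If two laws of $(U_j,D_j)_{j\le m}$ are within $\delta\le1/2$ in total variation, then their values of $H_N/n$ differ by at most $2h(\delta)+\delta\ln2$. So do their values of $H(D_J|U_J)$.*

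**Lemma 3.** *Let $K=\lceil N^{1+1/m}\rceil$. Let $V=(V_1,\dots,V_m)$ have a strictly positive law on $\mathcal V^m$, where the law and the finite set $\mathcal V$ may depend on $N$. Let $\mu$ be the law of $V_J$. Suppose that, for positive constants $c_0,c_1$,*
$$\mu(v)\ge c_0/K,\qquad \Pr[V_j=v,V_l=v']\le c_1/K^2\quad(j\ne l).$$
*Let $\underline W$ consist of the $n$ entries of $N$ independent copies of $V$, in uniformly random order. Then $H(\underline W)\ge nH(\mu)-o(N)$.*

First replace $U_j$ by $\Psi(U_j)$. This preserves $H(D_J|U_J)$ and, almost surely, the ranking. A law with a joint density is absolutely continuous with respect to the product of its marginals, so the new pairs have densities $f_{jl}$ on $[0,1]^2$.

Next fix a small $\delta>0$. Condition on an event of probability at least $1-\delta$ on which all $f_{jl}(U_j,U_l)$ are bounded. Then mix in the uniform law on $([0,1]\times\{0,1\})^m$ with weight $\delta$. The result is within $2\delta$ of the original law. By Lemma 2, it is enough to prove (6) for this law and let $\delta\to0$. Its pair densities, and hence its marginal densities, are bounded by some $c_1$.

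Divide $[0,1]$ into $K$ equal cells, and let $V_j$ consist of the cell of $U_j$ and the mark $D_j$. Lemma 3 applies with $c_0=\delta/2$. Split $\underline W$ into its sequence of cells and its sequence of marks. The former has entropy at most $nH(\text{cell of }U_J)$, so
$$H(\text{marks}\,|\,\text{cells})\ge nH(D_J\,|\,\text{cell of }U_J)-o(N)\ge nH(D_J|U_J)-o(N).$$

If a bit is alone in its cell, the cell sequence determines its rank, and $\underline E$ then determines its mark. Two given bits share a cell with probability at most $c_1/K$, whether or not they belong to the same symbol. Therefore
$$H(\text{marks}\,|\,\text{cells})\le H_N+\frac{c_1n^2}{K}\ln2=H_N+o(N).$$
This proves (6). ∎

### C. When the BICM Capacity Is Exceeded

Put $\xi_j=D_j-p(U_j)$. For LLR keys, (1) gives $\mathbb E[\xi_j|Y]=0$.

**Theorem 3.** *For LLR keys, suppose that each $U_j$ has a density. Suppose also that there are disjoint compact intervals $\mathcal I,\mathcal I'$ and a $C^1$ bijection $\varphi:\mathcal I\to\mathcal I'$ with $\varphi'>0$ such that*
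$$\kappa:=\sum_{j\ne l}\mathbb E\big[\xi_j\xi_l\mathbf 1(\Gamma_{jl})\big]\ne0,\qquad \Gamma_{jl}=\{U_j\in\mathcal I,\ U_l=\varphi(U_j)\}.$$
*Then $C_{\rm ORB}>C_{\rm BICM}$.*

*Proof.* We pair up windows that hold on the order of $L$ bits. Locating a pair costs $O(\ln L)$ nats, while correlation between its two windows saves on the order of $L^{1/4}$ nats.

Almost surely, $\Psi$ has a finite positive derivative at every $U_j$. So we can fix $\beta\ge1$ such that, on $\Gamma_{jl}$,
$$\Psi'(U_j),\ (\Psi\circ\varphi)'(U_j)\in[1/\beta,\beta],\tag{7}$$
except on events whose probabilities, summed over $j\ne l$, total at most $|\kappa|/4$.

Let $L$ be a large constant. Cut $\mathcal I$ into $k_0=\lceil n|\mathcal I|/L\rceil$ windows of equal length, and pair each window with its image under $\varphi$. Cut the rest of the axis into $O(\sqrt N)$ intervals of $\Psi$-probability at most $N^{-1/2}$. For this partition, (4) gives
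$$H(\mathcal N)=O(k_0\ln L),\qquad -\mathbb E\ln Q(\underline E|\mathcal N)=nH(D_J|U_J)+o(N).\tag{8}$$
Here $N\to\infty$ with $L$ fixed, and the constant in $O(\cdot)$ does not depend on $L$.

Call a pair of windows *good* if each holds at most $2\beta L$ bits. Let $G=\lfloor L^{1/4}\rfloor$. In a window holding $b$ bits, assign the bit with the $r$-th smallest key to group $\lceil Gr/b\rceil$. In a good pair, every group has at most $\ell=3\beta L/G$ bits.

Let $X_{ig}$ and $X'_{ig}$ be the sums of $E_r-\tilde p$ over group $g$ in the two windows of pair $i$. Define
$$F=\frac{\theta}{\ell}\sum_{i\text{ good}}\sum_{g=1}^G X_{ig}X'_{ig},\qquad \theta=\operatorname{sgn}(\kappa)\min(1,c),\qquad c=\frac{|\kappa|}{6\beta m|\mathcal I|}.$$
This is a function of $(\underline E,\mathcal N)$.

**Lemma 4.** *For every sufficiently large $L$, $\mathbb EF\ge c|\theta|k_0G-o(N)$.*

Under $Q(\cdot|\mathcal N)$, the group sums are independent, and Hoeffding's lemma gives $\mathbb E_Qe^{aX}\le e^{a^2\ell/8}$ for each of them. With $\zeta$ an independent standard normal variable,
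$$\mathbb E_Q e^{\theta XX'/\ell}\le \mathbb E_Q e^{\theta^2X^2/(8\ell)}=\mathbb E\,\mathbb E_Q e^{\theta\zeta X/(2\sqrt\ell)}\le\mathbb Ee^{\theta^2\zeta^2/32}\le e^{\theta^2/16}.$$
Hence $\ln\mathbb E_Qe^F\le k_0G\theta^2/16$ for every value of $\mathcal N$.

Now bound $H(\underline E|\mathcal N)$ by its cross-entropy with the law $Qe^F/\mathbb E_Qe^F$. By (8) and Lemma 4,
$$H_N\le nH(D_J|U_J)-k_0\left[\left(c|\theta|-\frac{\theta^2}{16}\right)G-O(\ln L)\right]+o(N).$$
The coefficient of $G$ is positive and independent of $L$. Fix $L$ so large that the bracket is positive. Since $k_0$ grows linearly in $N$, the claim follows from Theorem 1 and (2). ∎

### D. Discussion on the Gap to the Coded Modulation Capacity

Theorems 2 and 3 show that $C_{\rm ORB}$ depends on the fine structure of the keys, which the parallel channel model discards. In fact, an arbitrarily small change in the demapper makes almost the whole gap to $C_{\rm CM}$ available.

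**Proposition 1.** *Suppose that $Y$ has a density on a Euclidean space and that each $|T_j|$ has a continuous distribution. For every $\epsilon>0$, there are keys with $\big|U_j-|T_j|\big|\le\epsilon$ for which $C_{\rm ORB}\ge C_{\rm CM}-\epsilon$.*

*Proof.* Choose disjoint output sets $\mathcal Y_1,\dots,\mathcal Y_k$ of total probability at least $1-\delta$. Require that on each set every $|T_j|$ varies by less than $\epsilon/2$, and the law of $D$ given $Y$ varies by less than $\delta$.

Give each pair $(i,j)$ its own interval, disjoint from the others and within $\epsilon/2$ of a value of $|T_j|$ on $\mathcal Y_i$. On $\mathcal Y_i$, let $U_j$ be a strictly increasing function of the first coordinate of $Y$, with values in that interval. Elsewhere let $U_j=|T_j|$.

Condition the law of $Y$ on $\bigcup_i\mathcal Y_i$. The numbers of outputs in the $k$ sets then determine the set and level of every rank, and which ranks share a symbol. Thus
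$$H_N\le k\ln(N+1)+NH(D\,|\,\text{set containing }Y).$$
Lemma 2 removes the conditioning. As $\delta\to0$, the resulting bound on $\limsup H_N/N$ tends to $H(D|Y)=H(B|Y)$. ∎

## IV. Application in AWGN and Fading Channels

### A. Setup and Results

The bits $B$ select a signal point $S$. The receiver observes the gain $A$ and $AS+Z$, where $Z$ is Gaussian noise, circularly symmetric in the complex case. The gains are i.i.d., and $A=1$ gives the AWGN channel, whose output we write as $Y=S+Z$.

By $M$-PAM we mean the real points $\pm1,\dots,\pm(M-1)$, with $M$ a power of two. A *product labeling* of $M^2$-QAM labels its two PAM components separately, as the usual Gray labeling does. The *natural labeling* of PAM is $S=\sum_j2^{j-1}B_j$.

**Theorem 4.** *Use LLR keys, with either ranking unless stated otherwise. Labelings are one-to-one except in (d).*

*(a) If $|A|$ has a density, as in Rayleigh fading, then $C_{\rm ORB}=C_{\rm BICM}$ for every complex constellation, labeling and SNR. The same holds for PSK over AWGN. In both cases the strong converse of Theorem 2 holds.*

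*(b) Let $M\ge4$. Over AWGN, $C_{\rm ORB}>C_{\rm BICM}$ at every SNR, for $M$-PAM with any labeling and for $M^2$-QAM with any product labeling.*

*(c) In (b), suppose that each component is naturally labeled and that ranking is level-wise. If $\mathrm{SNR}<\frac{M^2-1}{3(M-2)^2}$, then $C_{\rm ORB}=C_{\rm CM}$.*

*(d) Over real AWGN, let $S=(B_1+\dots+B_m)/\sqrt m$, the superposition mapping of [18]. Then $C_{\rm ORB}=C_{\rm CM}$ at every SNR. This tends to $\frac12\ln(1+\mathrm{SNR})$ as $m\to\infty$, whereas $C_{\rm BICM}\le\ln2$.*

For 16QAM, the condition in (c) is $\mathrm{SNR}<5/4$, or about $0.97$ dB.

### B. Fading Channels and PSK

*Proof of (a).* Put $\chi(s)=(\operatorname{Re}s,\operatorname{Im}s,|s|^2)$. The posterior of $S$ is proportional to $e^{\langle\vartheta,\chi(s)\rangle}$, where
$$\vartheta=\frac{(2\operatorname{Re}\omega,\ 2\operatorname{Im}\omega,\ -|A|^2)}{\mathbb E|Z|^2},\qquad \omega=\bar A(AS+Z).$$
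The vector $\vartheta$ has a density on $\mathbb R^3$. Each $T_j$ is an analytic function of $\vartheta$, with gradient
$$\nabla T_j=\mathbb E_\vartheta[\chi(S)|B_j=+1]-\mathbb E_\vartheta[\chi(S)|B_j=-1].$$

Fix $j\ne l$. It suffices to find one point at which $\nabla T_j$ and $\nabla T_l$ are linearly independent. By analyticity they are then independent almost everywhere. Hence $(T_j,T_l)$ has a density, and Theorem 2 applies.

Among pairs of signal points with different values of $B_jB_l$, take a closest pair $s,s'$. The closed disc with diameter $ss'$ contains no other signal point, since such a point would form a closer pair with one of them. So near the midpoint there is a point $y$ whose distances to the signal points are all distinct, and whose two nearest signal points are $s$ and $s'$.

The labels of $s$ and $s'$ differ in exactly one of the two bits, say $j$. Let $s$ be the nearer point, and let $s''$ be the nearest point that differs from $s$ in bit $l$. Then $s''\notin\{s,s'\}$. Along $\vartheta=t(2\operatorname{Re}y,2\operatorname{Im}y,-1)$ with $t\to\infty$,
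$$\nabla T_j\to\pm(\chi(s)-\chi(s')),\qquad \nabla T_l\to\pm(\chi(s)-\chi(s'')).$$
These limits are independent, because no three points of the paraboloid are collinear.

For PSK over AWGN, $|s|^2$ is constant, so we drop the third coordinates of $\chi$ and $\vartheta$. The same argument applies, because no three points of a circle are collinear. ∎

### C. PAM and QAM over AWGN

*Proof of (b).* Each LLR is a nonconstant analytic function of one real coordinate of $Y$, so it has a density. Define a signed measure on the plane by
$$\nu(\mathcal S)=\sum_{j\ne l}\mathbb E\big[\xi_j\xi_l\mathbf 1\big((|T_j|,|T_l|)\in\mathcal S\big)\big].$$
Bits in different components are independent given $Y$ and contribute nothing. We look for a curve of nonzero $\nu$-measure.

Large LLRs occur only in the two tails of each component. In one tail, let the output lie a distance $v$ beyond the outermost point. Number the points $a=0,\dots,M-1$ from that end. With $\sigma^2$ the noise variance per real dimension and $\lambda=2/\sigma^2$, their posterior weights are proportional to
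$$w_a=e^{-\lambda a(v+a)}.$$

Let $a_j$ be the first point whose label differs from that of point $0$ in bit $j$. Let $a_{jl}$ be the first that differs in both $j$ and $l$. As $v\to\infty$, the hard decisions become the label of point $0$, and
$$|T_j|=\lambda a_j(v+a_j)+o(1),\qquad \frac{d|T_j|}{dv}\to\lambda a_j,$$
$$\mathbb E[\xi_j\xi_l|Y]=(1+o(1))\,w_{a_{jl}}-(1+o(1))\,w_{a_j}w_{a_l}.\tag{9}$$
Thus $(t,t')=(|T_j|,|T_l|)$ eventually traces an analytic curve of positive slope, with asymptote
$$t'=\frac{a_l}{a_j}\,t+\lambda a_l(a_l-a_j).\tag{10}$$
This line is the diagonal if $a_j=a_l$. Otherwise it determines $(a_j,a_l)$.

Given one of these finitely many lines, let $\mathcal S_\tau$ be a strip of small fixed width around it, restricted to $\tau\le t\le\tau+1$. For large $\tau$, it contains the arcs over $[\tau,\tau+1]$ of the curves with that asymptote, and meets no other curve. We choose the line so that $\nu(\mathcal S_\tau)\ne0$.

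*Case 1: $a_j=a_l$ for some $j\ne l$ in some tail.* Take the diagonal. Every contributing pair has $a_{jl}=a_j=a_l$, so (9) is positive. Hence $\nu(\mathcal S_\tau)>0$.

*Case 2: the $a_j$ are distinct in every tail.* Then point $1$ differs from point $0$ in exactly one bit $j$, and point $2$ must differ in some other bit $l$. So each tail has exactly one pair with $(a_j,a_l)=(1,2)$. Take the line $t'=2t+2\lambda$.

On its strip, (9) is positive and of order $e^{-2\tau}$ if $a_{jl}=2$. If $a_{jl}\ge3$, it is negative and of order $e^{-3\tau}$, because $w_3=e^{-4\lambda}w_1w_2$. In every tail, the arc has probability
$$\exp\left(-\frac{(\tau/\lambda-1)^2}{2\sigma^2}+o(\tau)\right).$$
So for large $\tau$, either all contributions are negative or the positive ones dominate. Again $\nu(\mathcal S_\tau)\ne0$.

Distinct analytic arcs meet in finitely many points, and $\nu$ has no atoms. Hence one arc, the graph of some $\varphi$, has nonzero measure.

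This arc is not the diagonal. Otherwise $T_j\equiv\pm T_l$ by analyticity. Linear independence of Gaussian translates would then give $B_j\equiv\pm B_l$, which is impossible.

The arc therefore meets the diagonal in finitely many points. The rest of it splits into countably many arcs over compact intervals $\mathcal I$ with $\varphi(\mathcal I)\cap\mathcal I=\emptyset$, and one of these has nonzero measure. This is the hypothesis of Theorem 3 for joint ranking.

For level-wise ranking, choose a pair $(j,l)$ whose contribution on this last arc is nonzero. In the level-wise key coordinates, no other pair contributes to the corresponding curve, so Theorem 3 applies again. ∎

### D. Reaching the Coded Modulation Capacity

*Proof of (c) and (d).* Consider one real component. We first check that every $T_j$ is odd and strictly increasing in $y$.

In (c), let $S'=S-2^{j-1}B_j$, and let $g$ be the even density of $S'+Z$. Then
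$$T_j(y)=\ln g(y-2^{j-1})-\ln g(y+2^{j-1}),$$
$$(\ln g)''(y)=\frac{\operatorname{var}(S'\,|\,S'+Z=y)-\sigma^2}{\sigma^4}.$$
We have $|S'|\le M-2$, and the SNR condition says that $\sigma>M-2$. So $\ln g$ is strictly concave, which gives the claim.

In (d), $\tanh(T_j/2)=\mathbb E[S|Y]/\sqrt m$ for every $j$. This is odd, and its derivative is a positive multiple of $\operatorname{var}(S|Y)$.

Consequently, under level-wise ranking, bit $j$ of the symbol with the $r$-th smallest $|Y|$ has rank $r$ within its level. Under joint ranking in (d), it has rank $(r-1)m+j$. In both cases, $\underline E$ is a fixed rearrangement of the vectors $D$ sorted by $|Y|$. The argument for (5), applied to these vectors, gives
$$H_N\le NH\big(D\,\big|\,|Y|\big)+o(N).$$

The map $(B,Y)\mapsto(-B,-Y)$ preserves the joint law and leaves $D$ unchanged. Hence the conditional entropy above equals $H(D|Y)=H(B|Y)$. For QAM, the bounds for the two components add. By Theorem 1, $C_{\rm ORB}=C_{\rm CM}$.

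In (d), $S$ has unit variance and converges in law to a Gaussian variable. Lower semicontinuity of mutual information and the Gaussian upper bound give $C_{\rm CM}\to\frac12\ln(1+\mathrm{SNR})$. Finally, the inequality $\ln2-h(\frac{1+x}2)\le x^2\ln2$ gives
$$I(B_j;Y)\le\mathbb E\big[\mathbb E[B_j|Y]^2\big]\ln2\le\frac{\ln2}m.\qquad∎$$

## V. Conclusion

When a codeword fills the interleaver, sorting can recover dependence among the bits of a symbol. With exact LLRs, a fixed list therefore exceeds the BICM capacity for high-order Gray QAM over AWGN, and reaches the coded modulation capacity for some mappings. In Rayleigh fading and for PSK, the BICM capacity is the limit of all rank decoders under random interleaving and scrambling.

The results are asymptotic and, like those of [4], [5], [7], allow exponentially many queries. For Gray QAM, the gain guaranteed by our proof is very small, and we have not evaluated $C_{\rm ORB}$. Theorem 4 also does not cover non-product labelings of QAM over AWGN.

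## Appendix: Proof of Lemmas 1–4

### A. Proof of Lemma 1

For two patterns, let $\rho$ be $n$ minus the length of their longest common subsequence. This is a metric. A ball of radius $k$ has at most $\binom nk^22^k$ elements.

Changing one channel use moves $\underline E$ by at most $m$ in this metric. For any set $\mathcal A$ of patterns, McDiarmid's inequality [19] therefore gives
$$\Pr\big[|\rho(\underline E,\mathcal A)-\mathbb E\rho(\underline E,\mathcal A)|\ge s\big]\le2e^{-2s^2/(Nm^2)}.$$
If $\Pr[\underline E\in\mathcal A]$ is bounded away from zero, the mean is $O(\sqrt N)$. The $N^{2/3}$-neighborhood of $\mathcal A$ then has probability $1-o(1)$ and at most $e^{o(N)}|\mathcal A|$ elements.

For the first claim, let $\mathcal A$ consist of the patterns with probability at least $e^{-H_N-\epsilon N/2}$. It has at most $e^{H_N+\epsilon N/2}$ elements. Its probability is bounded away from zero, by Markov's inequality and $H_N\le n\ln2$. Its neighborhood is the required set.

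If the second claim failed along a subsequence, the neighborhoods would have probability $1-o(1)$ and at most $e^{H_N-\epsilon N+o(N)}$ elements. This would imply $H_N\le H_N-\epsilon N+o(N)$, a contradiction. ∎

### B. Proof of Lemma 2

Couple the two samples so that each symbol differs with probability at most $\delta$. The bits of unchanged symbols keep their relative order. One sorted pattern is thus determined by the other, together with the ranks of the changed bits in both patterns and their new marks. Each set of ranks has entropy at most $nh(\delta)$, and the marks add at most $n\delta\ln2$. This proves the first claim.

For the second, couple a single symbol, and let $\Delta$ indicate disagreement. Using primes for the second law,
$$H(D_J|U_J)\le h(\delta)+H(D_J|U_J,\Delta)\le h(\delta)+\delta\ln2+H(D'_J|U'_J).$$
The reverse inequality follows by symmetry. ∎

### C. Proof of Lemma 3

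Let $\Pi$ be the partition of the $n$ positions into the $N$ ordered $m$-tuples that came from the copies of $V$. Any such partition can be built by repeatedly taking the first unused position and choosing a *candidate*: an ordered $m$-tuple of unused positions containing it. When $t$ tuples remain, the number of candidates is
$$b_t=m(mt-1)\cdots(mt-m+1)\ge t^{m-1}.$$
Since $\Pi$ is uniform, $H(\Pi)=\sum_{t=1}^N\ln b_t$. Also $H(\underline W|\Pi)=NH(V)$.

Let $P$ be the law of $V$, and put $w(v)=P(v)/\prod_j\mu(v_j)$. Then $\mathbb E\ln w(V)=mH(\mu)-H(V)$, and so
$$nH(\mu)-H(\underline W)=N\,\mathbb E\ln w(V)+H(\Pi|\underline W)-\sum_t\ln b_t.\tag{11}$$

Given $\underline W$, define a law on partitions by choosing each candidate with probability proportional to $w$ of its entries. Let $\Omega_t$ be the normalizing sum when the true partition is followed and $t$ tuples remain. Bounding entropy by cross-entropy gives
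$$H(\Pi|\underline W)\le\sum_t\mathbb E\ln\Omega_t-N\,\mathbb E\ln w(V).$$
By (11) and Jensen's inequality,
$$nH(\mu)-H(\underline W)\le\sum_t\ln\frac{\mathbb E\Omega_t}{b_t}.\tag{12}$$

Condition on $\Pi$. The remaining tuples are then $t$ independent copies of $V$. We split the candidates by the number $q$ of copies that they meet.

*Candidates with $q=m$.* Let the first unused position have value $v$ and occupy slot $j$. If $t\ge m$, there are $(t-1)\cdots(t-m+1)$ ways to assign other copies to the other slots; otherwise there are none. Fix such an assignment and sum over the entry taken from each copy. Since $\sum_l\Pr[V_l=v']=m\mu(v')$, the total expected weight is $m^{m-1}\Pr[V_j=v]/\mu(v)$. Summing over $j$ and the assignments gives
$$m^m(t-1)\cdots(t-m+1)\le b_t.$$

*Candidates with $q<m$.* If the entries of the candidate have law $P'$, its expected weight is
$$\sum_vP(v)\frac{P'(v)}{\prod_j\mu(v_j)}\le\max_v\frac{P'(v)}{\prod_j\mu(v_j)}.$$
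The ratio factors over the $q$ copies. A copy supplying one entry contributes at most $m$. A copy supplying $r\ge2$ entries contributes at most $c_1c_0^{-r}K^{r-2}$. At least one copy is of the second kind, so the ratio is $O(K^{m-q-1})$.

There are $O(N^{q-1})$ such candidates. Their total expected weight is therefore $O(K^{m-2})$, which is at most $\epsilon_NN^{m-1}$ for some $\epsilon_N=O(N^{-2/m})$.

Thus $\mathbb E\Omega_t\le b_t+\epsilon_NN^{m-1}$, and the right side of (12) is at most
$$\sum_{t=1}^N\ln\left(1+\epsilon_N\Big(\frac Nt\Big)^{m-1}\right)\le N\int_0^1\ln(1+\epsilon_Nz^{1-m})\,dz=o(N).\qquad∎$$

### D. Proof of Lemma 4

In the group sums, replace $\tilde p$ by the value of $p$ at the bit's key. Since groups in good pairs have at most $\ell$ bits, this changes $\mathbb EF$ by at most $n\,\mathbb E|\tilde p(U_J)-p(U_J)|=o(N)$.

Given all channel outputs, the groups are fixed. The variables $\xi$ then have mean zero and are independent across symbols. Only products within a symbol survive, so
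$$\mathbb EF=\frac{\theta N}\ell\sum_{j\ne l}\mathbb E\big[\xi_j\xi_l\mathbf 1(\mathcal M_{jl})\big]+o(N).\tag{13}$$
Here $\mathcal M_{jl}$ is the event that bits $j$ and $l$ of the first symbol lie in the first and second windows of a good pair, with the same group number. We compare it with $\Gamma_{jl}$.

On $\mathcal M_{jl}\setminus\Gamma_{jl}$, we have $0<|U_l-\varphi(U_j)|=O(L/n)$. The probability of this event tends to zero as $N\to\infty$.

Now condition on a first symbol that satisfies $\Gamma_{jl}$ and (7). Let $x\in[0,1]$ be the relative position of $U_j$ in its window. The expected number of bits from other symbols in that window is $L\Psi'(U_j)+o(1)$. The expected number of these below $U_j$ is $xL\Psi'(U_j)+o(1)$. The same statements hold for $U_l$ and the image window, with the same $x$ and with $(\Psi\circ\varphi)'$ in place of $\Psi'$.

Each of these four counts is a sum of independent variables in $[0,m]$, so its variance is at most $m$ times its mean. By Chebyshev's inequality, all four are within $L^{2/3}$ of their means, except with probability $O(L^{-1/3})$. In that event, for large $L$, the pair is good and both bits have relative rank $x+O(L^{-1/3})$ in their windows.

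The two group numbers then agree unless $x$ is within $O(L^{-1/3})$ of a multiple of $1/G$. Since $U_j$ has a density, its relative position is asymptotically uniform as $N\to\infty$. This exception therefore has limiting probability $O(GL^{-1/3})=O(L^{-1/12})$.

Including the failure of (7) and using dominated convergence,
$$\limsup_{N\to\infty}\sum_{j\ne l}\Pr[\mathcal M_{jl}\,\triangle\,\Gamma_{jl}]\le\frac{|\kappa|}4+O(L^{-1/12})\le\frac{|\kappa|}2$$
for large $L$. Since $|\xi_j\xi_l|\le1$, (13) gives
$$\mathbb EF\ge\frac{|\theta||\kappa|N}{2\ell}-o(N)=c|\theta|k_0G-o(N).\qquad∎$$
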